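# Recovery Bounds for Free-Running SPADs with Binary Readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-photon avalanche diode (SPAD) can be gated or free-running, and it can report timestamps or one bit per time bin. Dvir, Torem, Gupta and Schechner bound flux recovery in three of these four combinations. They find that bits saturate exponentially, while timestamps do not. We analyze the fourth combination, free-running bits. We assume stationary Poisson light of rate $\lambda\le\Lambda$, a known constant dead time $\tau$, and a periodic clock with bin width $\Delta\le\tau$. The exposure spans $M$ dead times. For every such clock, and for large $M$ and $\Lambda\Delta$, we determine the worst-case Fisher information lost relative to exact timestamps, up to universal constants. For the best clock, the loss equals the information in order $\min\{M,(\Lambda\Delta)^{2/3}\}$ detections. Hence, as $M\to\infty$, some clock retains the timestamp Cramér–Rao bound over the whole flux range if and only if $\Lambda\Delta=o(M^{3/2})$. Earlier quantization-noise analyses reach $M^{1/2}$. A clock tuned to the range, with about one bit per dead time, suffices, and a closed-form estimator attains the bound asymptotically. For $M^{3/2}\le\Lambda\Delta=o(M^2)$, the best worst-case relative error over $1/\tau\le\lambda\le\Lambda$ has order $\Lambda\Delta/M^2$.

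## 1 Introduction

SPAD arrays image both very dark and very bright scenes. In bright light, a pixel fires almost as soon as it recovers from its dead time. The flux is then encoded in the short waits between recovery and detection. Measuring these waits appears to require fast timing circuits, which cost area, power and bandwidth.

Dvir et al. [1] quantify this tradeoff using Cramér–Rao lower bounds (CRLBs). They treat free-running timestamps (M1), gated binary bins (M2) and gated timestamped bins (M3). At high flux, the error bound grows exponentially in M2 and linearly in the other two modes. They attribute the gap to the recording of event times. However, M2 differs from M1 in two ways: it drops the timestamps, and it restarts the detector in every bin. *What is lost if only the timestamps are dropped?*

We call this mode M4. The detector runs freely, and a clock records whether each bin contains a detection. The waits now accumulate and slowly shift the detections relative to the clock. Successive detections meet the clock at different phases, as on a vernier scale. The bits therefore reveal the accumulated wait to a small fraction of a bin. We prove that, in a long exposure, they retain nearly all the information in exact timestamps, even when a bin is far longer than a wait. We also find where this stops (Table 1).

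**Table 1.** Flux range in which a free-running readout retains the M1 bound, as the exposure $M=T/\tau$ grows.

| Data used | Range | Basis |
|---|---|---|
| Total count | $\Lambda\tau\ll M^{1/2}$ | noise model [2] |
| Count, rounded first and last timestamps | $\Lambda\Delta\ll M^{1/2}$ | noise model [3] |
| M4, integer $\tau/\Delta$ | iff $\Lambda\Delta=o(M)$ | Sec. 5 |
| M4, best periodic clock | iff $\Lambda\Delta=o(M^{3/2})$ | Sec. 5 |

**Scope.** We use the ideal single-pixel model of [1], with no jitter or afterpulsing. The clock is periodic and starts with the exposure, which lasts a whole number of bins. Our constants are not optimized, and those in the converse bounds are very small.

## 2 Related Work

**Passive SPAD sensing.** Ingle et al. estimate flux from the free-running count [2], and from the count together with the first and last timestamps [3]. They model rounding as additive noise. At high flux, its variance relative to shot noise is about $(\lambda\tau)^2/(12M)$ in [2] and $(\lambda\Delta)^2/(12M)$ in [3]. Intermediate timestamps are redundant when timing is exact [1], [3]. Our gain comes from using them when timing is coarse.

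**Bounds for binary detection with dead time.** Jorgensen and Johnson derive efficiency bounds for general gating rules, including free-running operation [4], and optimize the gating [5]. In their discrete-time model the detector recovers on a bin boundary. Each active bin is then a Bernoulli trial, whose information decays exponentially in $\lambda\Delta$. In M4, recovery occurs exactly $\tau$ after the detection, so the sub-bin phase survives.

**Vernier timing and one-bit conversion.** The vernier principle is classical in time measurement [6]. Without noise, the M4 bits are those of a first-order sigma-delta modulator with constant input. There, nonlinear decoding and poor resolution near rational inputs are well known [7], [8]. The orbit-spacing estimate in Sec. 4.2 is also standard; see, e.g., [9]. Sampled oscillators with accumulating jitter have been analyzed as random number generators [10]. Our contribution is to determine how rational approximation and accumulating photon noise jointly limit flux recovery, with matching converse bounds.

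## 3 Mathematical Preliminaries

### 3.1 SPAD Measurement Models

Derivations measure time in bins. Thus $\Delta=1$, $\tau\ge1$, and the exposure $T=M\tau$ is an integer. We restore $\Delta$ when stating results.

Let $\mu=1/\lambda$ be the mean wait and $\beta=\tau+\mu$ the mean detection interval. Let $E_1,E_2,\dots$ be independent unit exponentials, with partial sums $G_i$. The detection times are

$$t_i=(i-1)\tau+\mu G_i=i\beta-\tau+S_i,\qquad S_i=\mu(G_i-i).\tag{1}$$

Let $N$ be the number of detections by time $T$.

**(M1) Free-running timestamps.** The data are $t_1,\dots,t_N$. The cases of the likelihood in [1], [3] combine into

$$\lambda^Ne^{-\lambda(T-N\tau+R)},\qquad R=\max\{t_N+\tau-T,\,0\}.\tag{2}$$

Here $R$ is the dead time remaining when the exposure ends, and $R=0$ if $N=0$.

**(M4) Free-running bits.** Each bin $(b-1,b]$ reports whether it contains a detection. Since $\tau\ge1$, it contains at most one. The bits are therefore equivalent to

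$$\mathcal D=(N,Y_1,\dots,Y_N),\qquad Y_i=\lceil t_i\rceil .$$

For $\Delta\approx\tau$, this is one bit per dead time. For $\Delta\ll\tau$, it describes an M1 sensor with finite timing resolution.

### 3.2 Standard Tools

Write $\|x\|$ for the distance from $x$ to the nearest integer.

**Dirichlet's theorem.** For real $\beta$ and $H\ge1$, there are coprime integers $p,q$ with

$$1\le q\le H,\qquad |q\beta-p|<1/H.\tag{3}$$

**Maximal inequalities** [11]. For $k\ge1$ and $x>0$,

$$\mathbb E\max_{i\le k}(G_i-i)^2\le4k,\qquad \mathbb P\Big(\max_{i\le k}|G_i-i|\ge x\Big)\le\frac{k}{x^2}.\tag{4}$$

Since $G_i/i$ is a reverse martingale, we also have

$$\mathbb P\Big(\sup_{i\ge k}|G_i/i-1|\ge x\Big)\le\frac1{kx^2}.\tag{5}$$

**Rescaling.** Multiply $k$ independent exponentials by $1+s$, where $s>0$. The Kullback–Leibler divergence of the new law from the old is $k[s-\log(1+s)]\le ks^2/2$. By Pinsker's inequality [12], their total variation distance satisfies

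$$\mathrm{TV}\le s\sqrt k/2.\tag{6}$$

## 4 Score Function and Variance Bound

Let $J_1$ and $J_4$ be the Fisher information on $\log\lambda$ in M1 and M4. The respective CRLBs for $\lambda$ are $\lambda^2/J_1$ and $\lambda^2/J_4$.

### 4.1 The Score Function

From Eq. (2), the M1 score for $\log\lambda$ is $Z=N-\lambda(T-N\tau+R)$. As shown in [1], $J_1=\mathbb E N$, so one detection is worth one unit of information. Since $\mathbb EZ=0$ and $0\le R\le\tau$,

$$T/\beta\le J_1\le(T+\tau)/\beta\le M+1.\tag{7}$$

The probability of a bit pattern is an integral of Eq. (2) over a bounded region that does not depend on $\lambda$. Differentiating under the integral gives the M4 score,

$$\mathbb E[Z\mid\mathcal D]=N-\lambda\big(T-N\tau+\mathbb E[R\mid\mathcal D]\big).\tag{8}$$

The law of total variance then yields an instance of the missing-information principle [13]:

$$\mathrm{Loss}(\lambda):=J_1-J_4=\lambda^2\,\mathbb E\,\mathrm{Var}(R\mid\mathcal D).\tag{9}$$

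The loss thus depends only on how well the bits locate the end of the last dead time. The last occupied bin confines $R$ to an interval of length one, so

$$\mathrm{Loss}(\lambda)\le\lambda^2/4.\tag{10}$$

Earlier bins improve on this.

### 4.2 Locating the Last Detection

Let $p,q$ satisfy Eq. (3), and consider the last $m$ detections, where $q\le m\le N$. Define

$$e_j=Y_{N-j}+j\beta-t_N,\qquad e_*=\min_{0\le j<m}e_j,\qquad w_m=\max_{0\le j<m}|S_N-S_{N-j}|.$$

Here $e_j$ is the error in predicting $t_N$ from the bin of detection $N-j$. We claim that every realization satisfies

$$-w_m\le e_*\le w_m+2/q.\tag{11}$$

By Eq. (1), $|t_{N-j}+j\beta-t_N|\le w_m$. The left inequality follows because $Y_{N-j}\ge t_{N-j}$.

For the right inequality, note that the points $jp/q$, $0\le j<q$, form a grid of spacing $1/q$ modulo one. The points $j\beta$ are displaced from them by less than $1/q$, all in the same direction. Hence there are $j<q$ and an integer $b$ with

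$$t_N+w_m\le b+j\beta\le t_N+w_m+2/q.$$

Then $t_{N-j}\le b$, so $Y_{N-j}\le b$ and $e_j\le w_m+2/q$. This proves Eq. (11).

### 4.3 The Information Loss

Define the *resonance length* and its worst case over the flux range:

$$L(\lambda)=\max_{q\ge1}\left[\Big(\frac q{\lambda\Delta}\Big)^2+\Big\|q\,\frac{\tau+1/\lambda}{\Delta}\Big\|\right]^{-1},\qquad L_*=\sup_{\lambda\le\Lambda}L(\lambda).\tag{12}$$

The maximum is over integers, and in bin units the bracket is $q^2\mu^2+\|q\beta\|$. Its two terms are the variance and the drift, per detection, of $qt_i$ modulo one. Roughly, $L$ counts how many detections can pass while the bits repeat a periodic pattern.

Suppose first that $L=L(\lambda)\ge1/2$, and take $q$ from Eq. (3) with $H=2L$. By Eq. (12), $q^2\mu^2\ge1/L-1/(2L)$. Thus

$$q\le2L,\qquad 1/q\le\mu\sqrt{2L}.\tag{13}$$

We bound Eq. (9) using a predictor $\hat t$ of $t_N$, which may depend on $\lambda$.

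**Case I: $N\ge q$.** Let $\hat t=\min_{0\le j<q}(Y_{N-j}+j\beta)-1/q$. By Eq. (11), $|\hat t-t_N|\le w_q+1/q$. Sec. S1 shows that $\mathbb E[w_q^2;N\ge q]\le4q\mu^2$. This case contributes at most $(\sqrt{8L}+\sqrt{2L})^2\mu^2=18L\mu^2$ to the mean squared error.

**Case II: $1\le N<q$.** Let $\hat t=N\beta-\tau$. The error is at most $\max_{i<q}|S_i|$. By Eq. (4), this case contributes at most $8L\mu^2$.

Since $R$ is a 1-Lipschitz function of $t_N$, and is known when $N=0$, we obtain $\mathrm{Loss}\le26L$.

If $L<1/2$, the term $q=1$ in Eq. (12) gives $\mu^2\ge1/L-1/2\ge3/(4L)$. Eq. (10) then gives $\mathrm{Loss}\le L/3$. This proves the upper bound below. The converse is proved in Sec. S2.

**Result 1 (information loss).** *For every clock with $\Delta\le\tau$, every exposure and every flux,*

$$\mathrm{Loss}(\lambda)\le\min\{M+1,\ 26L(\lambda)\}.\tag{14}$$

*There are universal constants $c,C>0$ such that, whenever $M\ge C$ and $\Lambda\Delta\ge C$,*

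$$\sup_{\lambda\le\Lambda}\mathrm{Loss}(\lambda)\ge c\min\{M,L_*\}.\tag{15}$$

Consider the relative loss. At low flux, $\lambda\tau\le1$, Eqs. (7,10) give $\mathrm{Loss}/J_1\le1/(2M)$. At higher flux, $J_1\ge M/2$, so $\mathrm{Loss}/J_1\le52L_*/M$. In the other direction, $L_*\le(\Lambda\Delta)^2$, so Eq. (15) applies whenever $M$ and $L_*$ are large. Hence, along any sequence of sensors and ranges with $M\to\infty$,

$$\inf_{\lambda\le\Lambda}\frac{J_4}{J_1}\to1\quad\Longleftrightarrow\quad L_*=o(M).\tag{16}$$

When this holds, we say that the bits *match* the timestamps.

## 5 The Best Periodic Clock

For $\lambda\ge1$, apply Eq. (3) with $H=\lambda^{2/3}$. Both terms in the bracket of Eq. (12) are then at most $\lambda^{-2/3}$. Thus every clock has

$$L(\lambda)\ge\lambda^{2/3}/2.\tag{17}$$

Call a clock a *vernier of order $Q$* if $\tau/\Delta$ is a reduced fraction with denominator $Q$. An example is $\tau/\Delta=a+1/Q$, for any integer $a\ge1$. Taking $a=1$ gives $1+1/Q$ bits per dead time.

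For such a clock, suppose $q\mu<1/(2Q)$. If $Q$ does not divide $q$, then $\|q\beta\|\ge1/Q-q\mu$. If it does, then $\|q\beta\|=q\mu\ge Q\mu$. Therefore

$$q\mu<\frac1{2Q}\quad\Longrightarrow\quad\|q\beta\|\ge\min\Big\{\frac1{2Q},\,Q\mu\Big\}.\tag{18}$$

All other $q$ have $q^2\mu^2\ge1/(4Q^2)$. Consequently,

$$L(\lambda)\le\max\{4Q^2,\ \lambda/Q\}.\tag{19}$$

The two terms balance when $Q$ has order $\lambda^{1/3}$. Substituting Eqs. (17,19) in Result 1 and Eq. (16) gives the following.

**Result 2 (two-thirds law).** *Let $M\ge C$ and $\Lambda\Delta\ge C$. Every periodic clock with $\Delta\le\tau$ satisfies*

$$\sup_{\lambda\le\Lambda}\mathrm{Loss}(\lambda)\ge\frac c2\min\{M,(\Lambda\Delta)^{2/3}\}.$$

*A vernier whose order is within a factor of two of $(\Lambda\Delta)^{1/3}$ satisfies*

$$\sup_{\lambda\le\Lambda}\mathrm{Loss}(\lambda)\le\min\{M+1,\ 416(\Lambda\Delta)^{2/3}\}.$$

*Thus, as $M\to\infty$, matching requires $\Lambda\Delta=o(M^{3/2})$. For this vernier, that condition is also sufficient.*

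The clock must be tuned to the range. For a fixed order $Q$, the term $q=Q$ gives $L(\lambda)\ge\lambda/(2Q)$ when $\lambda\ge Q$. With Eq. (19), this shows that a fixed rational $\tau/\Delta$ matches exactly when $\Lambda\Delta=o(M)$.

A fixed irrational ratio does not achieve the two-thirds law either. Its continued fraction supplies infinitely many $p/q$ with $0<p/q-\tau<1/q^2$. At $\mu=p/q-\tau$, Eq. (12) gives $L(\lambda)\ge(q\mu)^{-2}>\lambda$.

### Numerical Example

Take $\tau=100$ ns, $T=10$ ms and $\tau/\Delta=11/10$. Then $M=10^5$, $Q=10$, and the clock runs at 11 MHz. For $\lambda\Delta\le4000$, Eq. (19) gives $L\le400$. By Eqs. (7,10,14), the bits retain at least 89% of the timestamp information throughout this range. At its upper end, the mean wait is 23 ps and a bin lasts 91 ns. There, an additive rounding error of variance $\Delta^2/12$ would give about 14 times the M1 variance bound.

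## 6 Closed-Form Estimation

Fix a window fraction $\gamma\in(0,1)$ and let $m=\lceil\gamma N\rceil$. Define

$$\hat\lambda=\max_{N-m<i\le N}\ \frac{i}{Y_i\Delta-(i-1)\tau},\tag{20}$$

with $\hat\lambda=0$ if $N=0$. Each ratio is the M1 maximum-likelihood formula of [1] for an exposure ending at detection $i$, with the timestamp rounded up. Rounding up lowers the ratio, so the maximum favors a detection that fell just before a clock tick.

In bin units, the denominator for $i=N-j$ equals $(N-j)\mu+S_N+e_j$. Hence

$$\frac1{\hat\lambda}-\mu=\min_{0\le j<m}\frac{S_N+e_j}{N-j}=\frac{S_N+e_*}{N'}\quad\text{for some }N'\in[(1-\gamma)N,N].\tag{21}$$

The last step holds because, for either sign of $S_N+e_*$, the minimum lies between $(S_N+e_*)/N$ and $(S_N+e_*)/(N-m+1)$.

The term $S_N$ is photon noise, which M1 also suffers. The term $e_*$ is controlled by Eq. (11). Sec. S3 shows that it is negligible whenever the bits match the timestamps.

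**Result 3 (attainment).** *Let $M\to\infty$ and $L_*=o(M)$, and set $\gamma=\sqrt{(1+L_*)/M}$. Along every sequence of fluxes $\lambda\le\Lambda$ with $J_1\to\infty$,*

$$\sqrt{J_1}\,\big(\hat\lambda/\lambda-1\big)\to\mathcal N(0,1)\quad\text{in distribution}.$$

Thus the asymptotic variance equals the CRLB of exact timestamps. The estimator needs no initial guess of the flux.

## 7 Bound Under Saturation

Beyond $\Lambda\Delta\approx M^{3/2}$, we bound the error directly. The bound covers biased estimators as well. The proof is in Sec. S4.

**Result 4 (saturation).** *Let $M\ge100$ and $M^{3/2}\le\Lambda\Delta\le M^2$, and put $\rho=\Lambda\Delta/M^2$.*

*(a) For every periodic clock with $\Delta\le\tau$ and every estimator $\tilde\lambda(\mathcal D)$, some $\lambda\in[1/\tau,\Lambda]$ has*

$$\mathbb P\big(|\tilde\lambda/\lambda-1|\ge\rho/9000\big)\ge1/3.$$

*(b) Let $M\to\infty$ and $\rho\to0$. Use a vernier with $5\rho M\le Q\le20\rho M$, and Eq. (20) with $\gamma=1/2$. Then $\hat\lambda/\lambda-1=O_P(\rho)$, uniformly over $\lambda\in[1/\tau,\Lambda]$.*

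The best worst-case relative error therefore grows linearly in $\Lambda$, from order $M^{-1/2}$ at $\Lambda\Delta=M^{3/2}$. At $\Lambda\Delta=M^2$, uniformly consistent recovery is impossible.

## 8 Discussion

The exponential saturation of M2 requires both binary readout and a restart in every bin. Mode M3 avoids it by timing each wait before the restart. Mode M4 postpones it by letting the waits accumulate. Its usable flux range then grows as a power of the exposure, at a bounded bit rate.

The analysis also applies to sensors that have timing circuits. For them, an integer ratio $\tau/\Delta$ limits the matching range to $\Lambda\Delta=o(M)$. Changing that ratio by a suitable $1/Q$ extends the range to $o(M^{3/2})$.

These gains need a stable dead time and a stable clock. An error $\delta$ in $\tau$ shifts $1/\hat\lambda$ by about $\delta$, as it does for the M1 estimator. Real dead times jitter and drift [3], and this may limit a device before our bounds do. The converse bounds concern periodic clocks and the worst flux in a range. Particular fluxes can be easier, and unevenly spaced ticks can emulate a timestamp.

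Finally, Eq. (8) is the likelihood score needed to run the diffusion-based recovery of [1] on M4 data. We have not tested that use.

# Supplementary Material

Throughout, $\Delta=1$.

## S1 The Last Intervals of an Exposure

Let $X_i=t_i-t_{i-1}$ for $i\ge2$. These intervals are i.i.d., but the last ones before $T$ are not, because $N$ is random. We show that their law is dominated by the i.i.d. law.

Let $f\ge0$, and write $V_k=X_{k+1}+\dots+X_{k+q-1}$. Summing over the values $N=k+q-1$ gives

$$\mathbb E[f(X_{N-q+2},\dots,X_N);N\ge q]=\sum_{k\ge1}\mathbb E\big[f(X_{k+1},\dots,X_{k+q-1});\ t_k\le T-V_k<t_k+X_{k+q}\big].$$

The arguments of $f$ have the same law for every $k$. The pair $(t_k,X_{k+q})$ is independent of them and has the law of $(t_k,X_{k+1})$. Moreover, $\sum_k\mathbb P(t_k\le s<t_{k+1})\le1$ for every $s$. Conditioning on the arguments of $f$ therefore bounds the sum by $\mathbb Ef(X_2,\dots,X_q)$.

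Now $w_q$ is the largest absolute partial sum of the last $q-1$ centered intervals, read backward. By Eq. (4), $\mathbb E[w_q^2;N\ge q]\le4q\mu^2$.

## S2 Converse for the Information Loss

We find a flux at which the last detections probably stay clear of all clock ticks. We then delay these detections without changing any bit. This is a form of Le Cam's two-point argument [12], applied to the hidden variable $R$.

Choose $\lambda_0=1/\mu_0\le\Lambda$ with $L(\lambda_0)\ge L_*/2$, and let $K=\min\{M,L(\lambda_0)\}$. By Eq. (17), we can make $K$ exceed any universal constant by increasing $C$.

Let $q$ attain the maximum in $L(\lambda_0)$, and let $p$ be an integer nearest to $q(\tau+\mu_0)$. Every $\mu$ in $I=[\mu_0,\mu_0+1/(qM)]$ corresponds to a flux at most $\Lambda$, and satisfies

$$q\mu\le2/\sqrt K,\qquad|q\beta-p|\le2/K.\tag{S1}$$

Set

$$r=1/300,\qquad\varepsilon=10^{-10},\qquad k=\lfloor\varepsilon K\rfloor,\qquad T_0=T-4k\tau\ge3T/4.$$

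Let $\nu$ be the index of the first detection after $T_0$. For large $K$, we have $k\ge2$ and $\nu\le M$.

### S2.1 Choosing the Flux

Fix the sequence $(E_i)$ and let $\mu$ vary over $I$. Write $\nu_0$ for the value of $\nu$ at $\mu_0$. For large $K$, with probability at least $0.99$,

$$G_{\lfloor0.6M\rfloor}\ge M/2,\qquad G_{\lfloor M\rfloor}\le2M.$$

Work on this event. At $\mu_0$, detection $\lfloor0.6M\rfloor+2$ occurs by time $(0.6M+1)\tau+2M\mu_0\le T_0$. Hence $M/2\le G_i\le2M$ for $i\in\{\nu_0-2,\nu_0-1,\nu_0\}$.

As $\mu$ traverses $I$, each $t_i$ with $i\le\nu_0$ increases by at most $2/q\le2\tau$. Detections are at least $\tau$ apart, so $t_{\nu_0-3}$ stays at most $T_0$. Thus $\nu$ is always one of the three indices above.

For each of them, $qt_i$ moves linearly through an interval of length $G_i/M\in[1/2,2]$. So $\|qt_i\|\le r$ on at most a fraction $8r$ of $I$. By Fubini's theorem, some $\mu\in I$ satisfies

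$$\mathbb P(\|qt_\nu\|\le r)\le0.01+24r=0.09.\tag{S2}$$

Fix this $\mu$.

### S2.2 Detections That Avoid the Ticks

Since $\nu$ is a stopping time, $E_{\nu+1},E_{\nu+2},\dots$ are i.i.d. and independent of $(\nu,E_1,\dots,E_\nu)$. Let $A$ be the event on which all of the following hold:

1. $\|qt_\nu\|>r$.
2. $t_\nu\le T_0+2\tau$.
3. $q\max_{j\le4k}|S_{\nu+j}-S_\nu|\le r/8$.
4. $k/2\le G_{\nu+k}-G_\nu\le2k$.

Condition 1 fails with probability at most $0.09$. Condition 2 fails only if the detector is live at $T_0+\tau$ and then waits longer than $\tau$. This has probability at most $e^{-\lambda\tau}\le e^{-\sqrt K/2}$. By Eqs. (4,S1), condition 3 fails with probability at most $1024\varepsilon/r^2<0.01$. Condition 4 fails with probability at most $4/k$. Hence $\mathbb P(A)\ge0.8$ for large $K$.

For $0\le j\le4k$, Eq. (1) gives

$$qt_{\nu+j}-qt_\nu-jp=j(q\beta-p)+q(S_{\nu+j}-S_\nu).$$

On $A$, the right side has magnitude at most $8\varepsilon+r/8\le r/4$. Since $\|qt\|\le q\|t\|$,

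$$\|t_{\nu+j}\|>\frac{3r}{4q},\qquad0\le j\le4k.\tag{S3}$$

Also on $A$, we have $t_{\nu+k}\le T_0+(k+2)\tau+2k\mu\le T<t_{\nu+4k}$. Thus

$$\nu+k\le N<\nu+4k.\tag{S4}$$

Because $T$ is an integer, Eq. (S3) gives $t_{N+1}-T>3r/(4q)$. Condition 3 gives $q\mu E_{N+1}\le q\mu+r/4\le r/2$. Therefore $t_N+\tau=t_{N+1}-\mu E_{N+1}>T$, so $R>0$ on $A$.

### S2.3 A Delay That Preserves the Bits

Multiply $E_{\nu+1},\dots,E_{\nu+k}$ by $1+1/(4\sqrt k)$. Denote the resulting data and remaining dead time by $\mathcal D'$ and $R'$. By Eq. (6), the laws of $(\mathcal D,R)$ and $(\mathcal D',R')$ differ by at most $1/8$ in total variation.

Detections up to index $\nu$ are unchanged. Later ones are delayed by at most

$$h=\mu(G_{\nu+k}-G_\nu)/(4\sqrt k),$$

and by exactly $h$ from index $\nu+k$ onward. On $A$, we have $h\ge\mu\sqrt k/8$ and $qh\le\sqrt\varepsilon<3r/4$. By Eqs. (S3,S4), no detection within the exposure crosses a tick. Hence, on $A$,

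$$\mathcal D'=\mathcal D,\qquad R'=R+h.$$

Let $g(\mathcal D)=\mathbb E[R\mid\mathcal D]$ and $u=\mathbb P(|R-g(\mathcal D)|\ge\mu\sqrt k/16)$. On $A$, at least one of $|R-g(\mathcal D)|$ and $|R'-g(\mathcal D')|$ is at least $\mu\sqrt k/16$. Thus $0.8\le2u+1/8$, so $u>1/3$. Eq. (9) now gives

$$\mathrm{Loss}(1/\mu)\ge k/768.$$

Since $k\ge\varepsilon K/2$ and $K\ge\frac12\min\{M,L_*\}$, Eq. (15) follows. ∎

## S3 Asymptotic Normality of the Estimator

Let $n=T/\beta$. By Eq. (7), $J_1/n\to1$, so $n\to\infty$. The time $t_i$ has mean $i\beta-\tau$ and standard deviation at most $\beta\sqrt i$. Chebyshev's inequality gives $N/n\to1$ in probability.

If $\lambda\tau\ge1$, then $n\ge M/2$. Otherwise $L(\lambda)\le\lambda^2\le\lambda\tau$ and $n\ge\lambda\tau M/2$. In both cases,

$$L(\lambda)/n\le2(1+L_*)/M=2\gamma^2.\tag{S5}$$

When $L(\lambda)\ge1/2$, take $q$ from Eq. (13). Otherwise take $q=1$, and recall from Sec. 4.3 that $\mu>1$. In both cases, $1/q=o(\mu\sqrt n)$, and $q\le m$ with probability tending to one.

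Fix $\delta\in(0,1)$. Since $\gamma\to0$, all indices $N-m<i\le N$ lie within $\delta n$ of $n$, with probability tending to one. By Eq. (4), the oscillation of $S_i$ over that range is $O_P(\mu\sqrt{\delta n})$, with constants independent of $\delta$. Letting $\delta\to0$, as in Anscombe's theorem, gives

$$S_N-S_{\lfloor n\rfloor}=o_P(\mu\sqrt n),\qquad w_m=o_P(\mu\sqrt n).$$

By Eq. (11), $e_*=o_P(\mu\sqrt n)$. Substituting in Eq. (21),

$$\sqrt n\,\big(\lambda/\hat\lambda-1\big)=\frac{S_{\lfloor n\rfloor}}{\mu\sqrt n}+o_P(1).$$

The central limit theorem and the delta method give Result 3. ∎

## S4 Saturation Bounds

### S4.1 Lower Bound

We construct two nearby fluxes whose later detections probably occupy the same predetermined bins.

Apply Eq. (3) to $\tau+1/\Lambda$ with $H=8M$. Define $\mu_1$ and $\mu_2$ by

$$q(\tau+\mu_1)-p=\frac1{4M},\qquad\mu_2=\mu_1\Big(1+\frac\rho{3000}\Big).$$

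Then $\mu_1>1/\Lambda$, and $q\mu_1\le8M/\Lambda+3/(8M)\le9/(\rho M)$. Thus, for either $\mu\in\{\mu_1,\mu_2\}$,

$$q\mu\le\frac{10}{\rho M},\qquad\frac1{4M}\le q\beta-p\le\frac1{2M}.\tag{S6}$$

Since $\rho\ge M^{-1/2}$ and $M\ge100$, we have $\mu\le1\le\tau$. Both fluxes therefore lie in $[1/\tau,\Lambda]$.

Let $i_0=\lceil10(160/\rho)^2\rceil$. By Eq. (5), with probability at least $0.9$, we have $|G_i-i|<\rho i/160$ for all $i\ge i_0$. On this event, for those $i$,

$$|G_i-i+1|<\rho i/80\le\rho(i-1)/40.$$

Eq. (1) gives

$$qt_i-(i-1)p=(i-1)(q\beta-p)+q\mu(G_i-i+1).$$

By Eq. (S6), the last term has magnitude less than $(i-1)/(4M)$. Hence, under either flux,

$$\frac{(i-1)p}{q}<t_i<\frac{(i-1)p+1}{q},\qquad i_0\le i<M+1.$$

This open interval contains no integer. It therefore fixes $Y_i$, to the same value under both fluxes. Detections with $i\ge M+1$ always fall after $T$.

So there is one function of $(t_1,\dots,t_{i_0})$ that equals $\mathcal D$ with probability at least $0.9$ under each flux. By Eq. (6), the two laws of these $i_0$ times differ by at most $\rho\sqrt{i_0}/6000<0.1$ in total variation. The two laws of $\mathcal D$ therefore differ by at most $0.3$.

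No estimate has relative error below $\rho/9000$ for both fluxes. The two error probabilities thus sum to at least $0.7$, which proves Result 4(a). ∎

### S4.2 Upper Bound

Take any sequence of fluxes in $[1/\tau,\Lambda]$. As in Sec. S3, $N/n\to1$ in probability, and $n\ge M/2$. With $\gamma=1/2$, both $m$ and $N'$ in Eq. (21) are at least $M/5$, with probability tending to one.

Apply Eq. (3) with $H=M/5$, so that $q\le M/5$ and $\|q\beta\|<5/M$. We have $Q\mu\ge Q/\Lambda\ge5/M$. Since $\rho\to0$, eventually also $1/(2Q)\ge5/M$. Eq. (18) then forces $q\mu\ge1/(2Q)$, that is, $2/q\le4Q\mu$.

Since $N\le M+1$, Eq. (4) shows that $S_N$ and $w_m$ are $O_P(\mu\sqrt M)$. Eqs. (11,21) give

$$\lambda/\hat\lambda-1=O_P\big(M^{-1/2}+Q/M\big)=O_P(\rho).$$

Since $\rho\to0$, the same bound holds for $\hat\lambda/\lambda-1$. The sequence of fluxes was arbitrary, so the bound is uniform. This proves Result 4(b). ∎
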